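# Super-Prompts from Kernel Herding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the prompt of a deep causal transformer can be shortened by deleting tokens. Let the model have depth $L$, head dimension $d$ and attention logits bounded by $\rho$. We show that every prompt, of any length, contains a weighted subsequence of $\tilde{\mathcal O}(\sqrt d\,e^{\rho}/\varepsilon)$ tokens that changes the output by at most $\varepsilon$ after every continuation. If weights are not allowed, the size needed for short continuations rises to $\tilde{\mathcal O}(\sqrt d\,e^{2L\rho}/\varepsilon)$. We give matching lower bounds for both sizes. The tokens are selected by a randomized form of kernel herding that is accurate on all prefixes at once.

## 1 INTRODUCTION

A language model is often given one long prompt, such as a document, and is then asked many questions about it. Prompt compression deletes most of the tokens in advance and runs the model on those that remain [Jiang et al., 2023]. It has been formalized as a rate-distortion problem [Nagle et al., 2024]. The basic worst-case question is how many tokens must be kept so that a given transformer answers every later question to within $\varepsilon$. To our knowledge this has been open for transformers with more than one layer.

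For a single attention layer, with keys and values held fixed, much is known. Discrepancy methods give coresets that beat random sampling [Kochetkova et al., 2025, Carrell et al., 2025], also under a causal mask [Gong et al., 2026]. Liberty et al. [2026] reach size $\sqrt d\,e^{\rho+o(\rho)}/\varepsilon$ for one layer, with a nearly matching lower bound.[^1] These results concern a cache of vectors that have already been computed. When tokens are deleted from a prompt, the keys and values of all higher layers are recomputed from the surviving tokens, and so they change. The closest result that allows for this is due to Izzo et al. [2025]. They use a random subsequence of length $\mathcal O(\varepsilon^{-3})$ or more to simulate a two-layer transformer on one given input.

The state of a surviving token depends on the tokens that precede it. A good summary of the whole prompt is therefore not enough: each prefix of the summary must represent the corresponding prefix of the prompt. Kernel herding [Chen et al., 2010] is built to have this property. It accumulates the discrepancy between target and samples in a weight vector in a Hilbert space, and makes each choice so as to keep that vector small. Errors then decay like $1/t$ at every time $t$, for all test functions together. We apply this idea in the Hilbert space of the softmax kernel, where the test functions are the queries that may be asked later.

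We consider two kinds of compression. In the *plain* kind tokens are only deleted. In the *weighted* kind each kept token $j$ also receives a weight $m_j$, which adds $\log m_j$ to its attention logits in all layers and heads, as in the proportional attention of Bolya et al. [2023]. Our main result is the following table of worst-case sizes.

| Compression | Continuations | Tokens necessary and sufficient |
|---|---|---|
| weighted | all | $\sqrt d\,e^{\rho}/\varepsilon$ |
| plain | length at most $T$ | $(\sqrt d\,e^{2L\rho}+Te^{2\rho})/\varepsilon$ |

The entries are exact up to factors polynomial in $\rho$ and $\log(dT/\varepsilon)$, for fixed depth, number of heads and Lipschitz constant. They do not depend on the prompt length, the vocabulary or the width. The upper bounds hold for all parameters. The lower bounds hold for $\varepsilon\le c/\sqrt d$, and the weighted one also assumes $L\ge2$ and $d\ge2\rho^2$.

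With weights, then, a whole transformer has the same exponential cost in $\rho$ as one attention layer. Without them every layer costs a further factor $e^{2\rho}$.

[^1]: The exponent depends on how keys are normalized. Ours lie in the unit ball and need not have mean zero.

## 2 HERDING A PROMPT

### 2.1 Transformers and Prompts

A weighted string is a sequence of tokens $x_t$ with weights $m_t>0$. An ordinary string has all weights equal to one. Token $t$ starts in a state $y_t^0=E(x_t)$. In layer $\ell=1,\dots,L$, each of $H$ heads computes a query $q_t$, a key $k_t$ and a value $v_t$ from $(x_t,y_t^{\ell-1})$, and returns

$$a_t=\frac{\sum_{j\le t}m_j\,e^{\rho\langle q_t,k_j\rangle}\,v_j}{\sum_{j\le t}m_j\,e^{\rho\langle q_t,k_j\rangle}}. \tag{1}$$

The new state is $y_t^\ell=F_\ell(x_t,y_t^{\ell-1},a_t^{1},\dots,a_t^{H})$. The output $f$ is the state $y^L$ of the last token. Norms are Euclidean unless marked otherwise. We make two assumptions:

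1. Queries, keys and values lie in the unit ball of $\mathbb R^d$, and $\rho\ge1$.
2. For each fixed token, the query, key and value maps and the maps $F_\ell$ are $R$-Lipschitz.

The token set is arbitrary. A token may include a position index, which it retains when other tokens are deleted. This covers absolute and rotary position encodings.

A string $z$ is *$\varepsilon$-faithful* to a prompt $x$ on a nonempty ordinary continuation $u$ if $\|f(zu)-f(xu)\|\le\varepsilon$. Throughout, $0<\varepsilon\le1$ and

$$\kappa:=e^{2\rho},\qquad \Lambda:=\rho+\log(d/\varepsilon).$$

The constants $C,c>0$ depend only on $L,H,R$ and may change from line to line.

We will need two elementary facts about (1).

**Lemma 1** *(a) Let $(Z',S')=p\,(Z,S)+e$, where $p,Z,Z'>0$ and $\|S\|\le Z$. Then $\|S'/Z'-S/Z\|\le2\|e\|/Z'$.*

*(b) In (1), move the query by at most $\delta$, and move $k_j$ and $v_j$ by at most $\delta_j$, staying in the unit ball. Then $a_t$ moves by at most $3\rho\,(\delta+\max_\pi\sum_j\pi_j\delta_j)$. The maximum is over probability vectors with*

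$$\pi_j\le\kappa\,m_j\Big/\sum_{i\le t}m_i. \tag{2}$$

**Proof** For (a), write $e=(e_0,e_1)$. The difference equals $(e_1-e_0S/Z)/Z'$.

For (b), interpolate linearly. Along the path the normalized attention weights $\pi$ satisfy (2), and

$$\dot a_t=\sum_j\pi_j\Big[\dot v_j+\rho\big(\langle\dot q,k_j\rangle+\langle q,\dot k_j\rangle\big)(v_j-a_t)\Big].$$

This has norm at most $\sum_j\pi_j[\delta_j+2\rho(\delta+\delta_j)]$. ■

Now let $z$ be a weighted subsequence of $x$. For a token $t$ present in both $zu$ and $xu$, let $\delta_t^\ell$ be the distance between its two states after layer $\ell$. Then $\delta_t^0=0$, and $\delta_t^\ell\le C$ because all attention outputs lie in the unit ball.

Let $a_t$ be the output of a head on $xu$. Let $a_t'$ be the average (1) taken over the tokens and weights of $zu$, but with the queries, keys and values computed on $xu$. Lemma 1(b) gives

$$\delta_t^\ell\le C\rho\Big(\delta_t^{\ell-1}+\max_\pi\sum_{j\le t}\pi_j\delta_j^{\ell-1}\Big)+C\max_{\text{heads}}\|a_t'-a_t\|, \tag{3}$$

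where $\pi$ is supported on the tokens of $zu$ and obeys (2). The last term is a quadrature error, and herding will control it. The other terms describe the effect of recomputation.

### 2.2 Herding on Every Prefix

Suppose we are shown feature vectors $\phi_1,\phi_2,\dots$ and wish to keep half of them. With $\xi_j=1$ for a kept vector and $\xi_j=-1$ otherwise, the herding weight is $w_t=\sum_{j\le t}\xi_j\phi_j$. The original analysis bounds $\|w_t\|$ under an interior condition, which fails in infinite dimensions [Bach et al., 2012]. It is enough for us that $w_t$ be small in each fixed direction, and randomized choices achieve this [Alweiss et al., 2021, Kulkarni et al., 2024]. We use the following form.

**Lemma 2 ([Aden-Ali, 2026], Theorem 1 and equation (5))** *For any $\phi_1,\dots,\phi_n$ in the unit ball of a Euclidean space there are random signs $\xi_j$ such that, for every $t$ and every vector $\theta$,*

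$$\mathbb E\exp\Big\langle\theta,\sum_{j\le t}\xi_j\phi_j\Big\rangle\le\exp\big(9\|\theta\|^2/2\big).$$

The signs come from three coupled weight vectors, each of which prefers the step $\pm\phi_j$ that shortens it. Since we only work in the span of finitely many vectors, the lemma applies in any Hilbert space.

We now turn signs into a subset with prescribed sampling rates. This is the usual passage from discrepancy to coresets by repeated halving [Lovász et al., 1986, Phillips and Tai, 2020, Dwivedi and Mackey, 2024], carried out for all prefixes.

A *group* $g$ is a set of positions together with, for each $j\in g$, a coefficient $b_j^g\in[0,1]$ and vectors $k_j^g,v_j^g\in\mathbb R^d$. We require $\|k_j^g\|^2\le1+1/\rho$ and $\|v_j^g\|\le1$.

**Proposition 3** *Let $p_1,\dots,p_n\in\{1,\frac12,\frac14,\dots\}$ have sum $P$. Let $\mathcal G$ be a nonempty finite family of groups in which each position occurs at most $LH$ times. Put*

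$$\Delta=C\sqrt{d\log\big(\rho|\mathcal G|(P+2)\big)}.$$

*There is a set $I$ of positions, containing every $j$ with $p_j=1$, such that $\big||I|-P\big|\le\Delta$ and*

$$\Big\|\sum_{j\in g,\;j\le t}\big(\mathbf 1_I(j)-p_j\big)\,b_j^g\,e^{\rho\langle q,k_j^g\rangle}\,(1,v_j^g)\Big\|\le e^{\rho}\Delta \tag{4}$$

*for all $g\in\mathcal G$, all $t\le n$ and all $\|q\|\le1$.*

**Proof** Let $\psi$ be a feature map of the softmax kernel, so that $\langle\psi(q),\psi(k)\rangle=e^{\rho\langle q,k\rangle}$. With orthonormal vectors $e_g$, define

$$\phi_j=\frac{e^{-(\rho+1)/2}}{\sqrt{2LH}}\sum_{g\ni j}b_j^g\;e_g\otimes\psi(k_j^g)\otimes(1,v_j^g).$$

Since $\|\psi(k)\|^2=e^{\rho\|k\|^2}$, we have $\|\phi_j\|\le1$.

Give position $j$ the mass $p_j$, and proceed in rounds $r=\max_j\log_2(1/p_j),\dots,1$. In round $r$, apply Lemma 2 to the vectors $(\phi_j,1)/\sqrt2$ of those positions whose current mass is $2^{-r}$, in their original order. Add $2^{-r}\xi_j$ to each of these masses. At the end all masses are 0 or 1, and we let $I$ be the positions of mass 1.

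Fix $t$ and $\|\theta\|\le1$. Condition on the earlier rounds and apply Lemma 2 one round at a time. This shows that both

$$\sum_{j\le t}(\mathbf 1_I(j)-p_j)\langle\phi_j,\theta\rangle\qquad\text{and}\qquad\sum_{j\le t}(\mathbf 1_I(j)-p_j) \tag{5}$$

are sub-Gaussian with variance proxy $2\cdot9\sum_{r\ge1}4^{-r}=6$.

We use the test vectors $\theta=e^{-\rho/2}e_g\otimes\psi(q)\otimes\omega$. Here $g\in\mathcal G$, $q$ runs over a $1/(\rho(P+2))$-net of the unit ball of $\mathbb R^d$, and $\omega$ runs over a $\frac12$-net of the unit sphere of $\mathbb R^{d+1}$. There are at most $|\mathcal G|\,(3\rho(P+2))^d\,5^{d+1}$ of them.

Cut $\{1,\dots,n\}$ into at most $P+1$ intervals, each of $p$-mass at most 2. By a union bound, with probability at least $1/2$ all the sums (5), for all test vectors, are at most

$$\Delta_0=C\sqrt{d\log(\rho|\mathcal G|(P+2))}$$

in absolute value at all interval endpoints. In that event each interval contains at most $2+2\Delta_0$ elements of $I$. Hence the sums are at most $3\Delta_0+4$ at every $t$. This gives the bound on $|I|$, and it gives (4) for $q$ in the net.

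Finally, each $e^{\rho\langle q,k_j^g\rangle}$ is $2\rho e^{\rho+1/2}$-Lipschitz in $q$ on the unit ball, and $\sum_j|\mathbf 1_I(j)-p_j|\le2P+\Delta_0$. Moving $q$ to the nearest point of the net therefore changes the sum in (4) by at most $Ce^\rho\Delta_0$. ■

The nets appear only in the analysis. The selection itself needs only the inner products $\langle\phi_i,\phi_j\rangle$, which are kernel evaluations.

### 2.3 Compression with Weights

Our central result is that the accuracy of herding survives recomputation through all the layers.

**Proposition 4** *For every transformer $f$ and every prompt $x$ there is a weighted subsequence $z$ of $x$, with*

$$|z|\le C\rho^{L+4}\Lambda^{5/2}\;\frac{\sqrt d\;e^{\rho}}{\varepsilon},$$

*that is $\varepsilon$-faithful on all continuations of all lengths.*

A direct use of (4) would lose a factor $e^{2\rho}$, because the denominator of (1) can be as small as $te^{-\rho}$. We avoid this by measuring keys from suitable centers. The centers must work for every prefix, so we build them in one pass. The update below is a step of the minimum-norm method of Gilbert [1966], which, like herding, reduces a squared norm by moving toward points on the far side of the origin.

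**Lemma 5** *Let $k_1,\dots,k_n$ lie in the unit ball and let $M\ge1$ be an integer. After leaving out at most $18\rho^2M$ positions, the rest can be split into at most $17\rho^2$ classes. Each class has a center $o$ such that, for every $j$ in the class and every $q$,*

$$\|k_j-o\|^2\le1+1/\rho,\qquad \sum_{i\le j}e^{\rho\langle q,k_i\rangle}\ge M\,e^{\rho\langle q,o\rangle}. \tag{6}$$

*If $n\le M$, all positions are left out.*

**Proof** Leave out the first $M$ positions and let $o$ be the mean of their keys. Scan the remaining positions in order. If $k_j$ satisfies the first inequality of (6), put $j$ in the current class. Otherwise leave it out and put it in a buffer. When the buffer holds $M$ keys, with mean $o'$, replace $o$ by $o+(o'-o)/(8\rho)$, empty the buffer and start a new class.

By Jensen's inequality, the second inequality of (6) holds for the mean of any $M$ earlier keys. It therefore holds for convex combinations of such means, and hence for every center.

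A buffered key $k$ satisfies $1+1/\rho<1-2\langle k,o\rangle+\|o\|^2$. This implies $\langle o,k-o\rangle\le-1/(2\rho)$, and the same bound holds with $o'$ in place of $k$. Since $\|o'-o\|\le2$, an update lowers $\|o\|^2$ by at least

$$\frac1{8\rho^2}-\frac{4}{64\rho^2}=\frac1{16\rho^2}.$$

So there are at most $16\rho^2$ updates, and at most $(16\rho^2+2)M$ positions are left out. ■

**Proof of Proposition 4** Let $n=|x|$. Put $\eta=c\,\varepsilon/\rho^L\le\frac12$, with $c$ to be fixed at the end, and

$$t_\ell=n\,(\eta/\kappa)^{L-\ell},\qquad \ell=0,\dots,L.$$

For each of the $LH$ heads let $k_j,v_j$ be the keys and values computed on $x$. By causality they do not depend on the continuation. Write $Z_t(q)=\sum_{j\le t}e^{\rho\langle q,k_j\rangle}$.

We first construct weights $m_j\ge0$, with few nonzero, such that for every head, every integer $t\in[t_0,n]$ and every $\|q\|\le1$,

$$\Big\|\sum_{j\le t}(m_j-1)\,e^{\rho\langle q,k_j\rangle}(1,v_j)\Big\|\le\eta\,Z_t(q). \tag{7}$$

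*Levels.* Let $M_0$ be the largest power of two not exceeding $\max(1,t_0e^{-\rho})$. For each head, apply Lemma 5 with $M=2M_0,4M_0,\dots$. The *level* $M(j)$ of position $j$ is the largest of these $M$ for which $j$ is not left out. We assign $j$ to its class for that $M$. Positions that are always left out get level $M_0$ and form one further class, with center 0.

There are at most $1+\log_2(n/M_0)\le C\Lambda$ levels. A position of level $M$ is left out at $2M$, so there are at most $36\rho^2M$ such positions.

*Rates.* Let $B\ge1$ be a parameter. Let $p_j$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\min(1,B/M(j))$ for every head. Then

$$P=\sum_jp_j\le C\rho^2\Lambda B.$$

Make one group from each class of each level of each head, using only its positions with $p_j<1$. For a class of level $M$ with center $o$, take

$$k_j^g=k_j-o,\qquad v_j^g=v_j,\qquad b_j^g=\frac{B}{Mp_j}\le1.$$

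There are at most $C\rho^2\Lambda$ groups. Let $I$ be given by Proposition 3 and set $m_j=\mathbf 1_I(j)/p_j$.

*Error.* Positions with $p_j=1$ contribute nothing to (7). The contribution of a group is $Me^{\rho\langle q,o\rangle}/B$ times the sum in (4). If the group contains a position $j\le t$, then

$$Me^{\rho\langle q,o\rangle}\le Z_t(q).$$

For $M>M_0$ this is (6). For $M=M_0$, either $M_0\le t_0e^{-\rho}\le Z_t(q)$, or $M_0=1$. In the latter case the positions of that level have $p_j=1$ and the group is empty.

The left side of (7) is therefore at most

$$C\rho^2\Lambda\;\frac{e^\rho\sqrt{d(\Lambda+\log B)}}{B}\;Z_t(q).$$

Choosing $B=C'\rho^2\Lambda^{3/2}\sqrt d\,e^\rho/\eta$ with a large enough constant $C'$ proves (7). Moreover $|I|\le P+\Delta\le C\rho^2\Lambda B$, which is the claimed size. Let $z$ consist of the tokens in $I$ with weights $m_j$.

*Propagation.* Append any continuation, with $m_j=1$ for $j>n$. For $t>n$ the left side of (7) stays the same and the right side grows, so (7) holds for all $t\ge t_0$. By Lemma 1(a), $\|a_t'-a_t\|\le4\eta$ for all tokens $t\ge t_0$ of $zu$. Taking $q=0$ in (7) also gives

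$$t/2\le\sum_{j\le t}m_j\le3t/2\qquad(t\ge t_0). \tag{8}$$

Let $\mathcal E_\ell$ be the largest $\delta_t^\ell$ over the tokens $t\ge t_\ell$ of $zu$. Since $\delta^0\equiv0$, (3) gives $\mathcal E_1\le C\eta$.

Now let $\ell\ge2$. The tokens $j<t_{\ell-1}$ have total weight at most $3t_{\ell-1}/2$. Indeed, there are none if $t_{\ell-1}\le1$, and otherwise (8) applies at $\lfloor t_{\ell-1}\rfloor\ge t_0$. For $t\ge t_\ell$, (2) and (8) show that any admissible $\pi$ gives these tokens mass at most $3\kappa t_{\ell-1}/t_\ell=3\eta$. Their errors are at most $C$, so (3) yields

$$\mathcal E_\ell\le C\rho\,(\mathcal E_{\ell-1}+\eta).$$

Thus $\mathcal E_L\le C\rho^L\eta\le\varepsilon$ for small enough $c$. The continuation lies beyond $t_L=n$, which finishes the proof. ■

We call $z$ a *super-prompt*. It is found with probability at least $1/2$ from one forward pass and polynomially many further arithmetic operations and kernel evaluations. It is stored as a list of tokens and powers of two.

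### 2.4 Compression without Weights

Without weights we sample at a uniform rate. The first kept tokens then see only crude summaries of their prefixes, and each layer can magnify their influence by $\kappa$.

**Proposition 6** *For every transformer $f$, prompt $x$ and integer $T\ge1$ there is an ordinary subsequence $z$ of $x$, with*

$$|z|\le N:=C\rho^{L-1}(\Lambda+\log T)^{L-1/2}\;\frac{\sqrt d\,\kappa^L+T\kappa}{\varepsilon},$$

*that is $\varepsilon$-faithful on all continuations of length at most $T$.*

**Proof** We may assume $n=|x|>N$. Choose $p\in\{\frac12,\frac14,\dots\}$ with $N/4<pn\le N/2$. Apply Proposition 3 with $p_j=p$ and one group for each head, containing all positions with their keys and values and with $b_j^g=1$. Then $\Delta\le C\sqrt{d\log(\rho N)}\le N/8$ when the constant in $N$ is large, so $N/8\le|I|\le N$.

Index the kept tokens by their rank $i$ in $I$. The denominator of $a_i'$ is at least $ie^{-\rho}$. So (4) and Lemma 1(a) give $\|a_i'-a_i\|\le2\kappa\Delta/i$, and (3) becomes

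$$\delta_i^\ell\le C\rho\Big(\delta_i^{\ell-1}+\frac\kappa i\sum_{j\le i}\delta_j^{\ell-1}\Big)+\frac{C\kappa\Delta}{i}.$$

By induction on $\ell$,

$$\delta_i^\ell\le C(\rho\log N)^{\ell-1}\kappa^\ell\Delta/i. \tag{9}$$

For a token of the continuation, the vector $e$ of Lemma 1(a) gains at most $T$ further terms, each of norm at most $2e^\rho$. Hence $\|a_t'-a_t\|\le C\kappa(\Delta+T)/N$. If $\mathcal E_\ell$ is the largest error over the continuation, then (3) gives

$$\mathcal E_\ell\le C\rho\Big(\mathcal E_{\ell-1}+\frac\kappa N\sum_{i\le|I|}\delta_i^{\ell-1}\Big)+\frac{C\kappa(\Delta+T)}N .$$

Together with (9) this yields

$$\mathcal E_L\le C(\rho\log N)^{L-1}\,\frac{\kappa^L\Delta+\kappa T}{N},$$

which is at most $\varepsilon$ when the constant in $N$ is large enough. ■

## 3 INCOMPRESSIBLE PROMPTS

In this section we construct prompts that cannot be shortened by more than a constant factor. The transformers use $H\le3$, $R\le2$, piecewise linear maps and no position encoding. A scalar value stands for a multiple of the first basis vector, and unused layers pass the state on unchanged.

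### 3.1 Weighted Subsequences

At depth one, with $d$ and $\rho$ fixed, a Taylor expansion of the exponential and Carathéodory's theorem give weighted subsequences of size polylogarithmic in $1/\varepsilon$. A second layer rules this out, because it can check the attention outputs of the kept tokens.

**Proposition 7** *Let $L\ge2$, $d\ge2\rho^2$ and $\varepsilon\le c/\sqrt d$. There are a transformer, a prompt of length at most $C\sqrt d\,e^\rho/\varepsilon$ and a one-token continuation for which every $\varepsilon$-faithful weighted subsequence has at least $c\sqrt d\,e^\rho/\varepsilon$ tokens.*

The proof rests on the fact that a herding weight vector cannot stay small if only a few large steps are taken. For a letter $i\in\{1,\dots,d\}$, let $\chi_i=e_i-\frac1d\mathbf 1$.

**Lemma 8** *Let $d\ge2$. Let $m_1,\dots,m_N>0$ have sum $G$, and let $w_t=w_0+\sum_{j\le t}m_j\chi_{i_j}$ for arbitrary letters $i_j$. Then for every $\lambda>0$,*

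$$2\sum_{t=1}^Nm_t\|w_t\|_1\ge\lambda\Big(\frac{G-\lambda}2-\frac{4\lambda N}d-\|w_0\|_1\Big).$$

**Proof** Let $S_t=m_1+\dots+m_t$. Put $w(s)=w_t$ for $S_{t-1}<s\le S_t$, and $w(s)=w_0$ for $s\le0$. For $-\lambda\le s\le G-\lambda$, the increment $w(s+\lambda)-w(s)$ is the sum of the steps $j$ with $S_{j-1}\in[s,s+\lambda)$. Let $N(s)$ be their number and $G(s)$ their total weight. We claim that

$$\|w(s+\lambda)-w(s)\|_1\ge\tfrac12G(s)-2\lambda\,\mathbf 1[N(s)>d/2]. \tag{10}$$

The coordinates of the increment sum to zero, so its norm is twice its positive part and also twice its negative part. If $N(s)\le d/2$, at least half of the letters are absent, and the norm is at least $G(s)$. If $N(s)>d/2$ and $G(s)\le4\lambda$, the claim is trivial. If $G(s)>4\lambda$, the last step has weight at least $3G(s)/4$, because the others total less than $\lambda$. Its coordinate is then at least $G(s)/4$. This proves (10).

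Now integrate (10) over $s$. The left side gives at most $2\sum_tm_t\|w_t\|_1+\lambda\|w_0\|_1$. The steps with $S_{j-1}\le G-\lambda$ have total weight at least $G-\lambda$, and each is counted on an interval of length $\lambda$. So $\int G(s)\,ds\ge\lambda(G-\lambda)$. Finally $\int N(s)\,ds\le\lambda N$, so $N(s)>d/2$ on a set of measure at most $2\lambda N/d$. ■

**Proof of Proposition 7** Let $M=\max(1,\lfloor e^\rho/256\rfloor)$, so that $e^\rho/512\le M\le e^\rho$. There are unit vectors $k_1,\dots,k_M\in\mathbb R^d$ with

$$\sum_{b\ne a}e^{\rho\langle k_a,k_b\rangle}\le8M\qquad\text{for all }a. \tag{11}$$

To see this, draw $2M$ independent vectors uniformly from $\{\pm d^{-1/2}\}^d$. Each term has expectation at most $e^{\rho^2/(2d)}\le2$. For some draw the average row sum is at most $4M$, and we keep $M$ vectors whose row sums are at most $8M$.

*The transformer.* The tokens are a blank and the pairs $(a,i)$ with $a\le M$ and $i\le d$. In layer 1, token $(a,i)$ has query and key $k_a$, and the blank has query and key 0. The first head uses the values $\chi_i$, with 0 for the blank, and we call its output $a_t$. The second head returns the attention mass $\beta_t$ on blanks. With $\beta=1/1200$, the state is

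$$y_t^1=\min\big\{1,\ \|a_t\|_1/\sqrt d+(2\beta-\beta_t)_+\big\}$$

for non-blank tokens, and $y_t^1=0$ for blanks.

Layer 2 uses zero queries. It computes the weighted mean $\bar y$ of the $y_t^1$ and the weighted fraction $\nu$ of non-blank tokens. The output is $\bar y+(\frac14-\nu)_+$.

*The prompt.* Let $r=d\lceil512/(\varepsilon\sqrt d)\rceil$. The prompt consists of $Mr$ blanks followed by $M$ segments of length $r$. Segment $a$ cycles through $(a,1),\dots,(a,d)$. The continuation is one blank.

At a non-blank token, (11) shows that the denominator of (1) lies between $Mr$ and $521Mr$. Hence $\beta_t\ge2\beta$. Complete cycles sum to zero, so $\|a_t\|_1\le e^\rho d/(Mr)\le\varepsilon\sqrt d$. Also $\nu\ge1/3$. Thus $f(xu)\le\varepsilon$.

*A faithful subsequence.* Let $z$ have $N$ tokens and satisfy $f(zu)\le2\varepsilon$. Let $W$ be the total weight of its non-blank tokens. Since $\nu\ge1/8$, the total weight of $zu$ is at most $8W$.

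Call a non-blank token *good* if $\beta_t\ge\beta$. The other non-blank tokens have $y_t^1\ge\beta$, so their weight is at most $16\varepsilon W/\beta\le W/2$. At a good token the denominator $Z_t$ of (1) is at most $8W/\beta$.

Within a segment the query is constant, so $Z_t$ increases and $\beta_t$ decreases. The good tokens therefore form an initial run of each segment. On the run of segment $a$ we have $a_t=e^\rho w_t/Z_t$, where $w_t$ is as in Lemma 8 and the initial vector $w_0^{(a)}$ collects the earlier segments. By (11) and $\|\chi_i\|_1\le2$,

$$\sum_a\|w_0^{(a)}\|_1\le16Me^{-\rho}W\le W/16$$

when $M>1$. When $M=1$ the sum is zero.

Add up Lemma 8 over the $M$ runs, with $\lambda=W/(32(M+N/d))$. The runs have total weight at least $W/2$, so

$$2\sum_{t\text{ good}}m_t\|w_t\|_1\ge\lambda\Big(\frac W4-\frac W8-\frac W{16}\Big)=\frac{W^2}{512\,(M+N/d)}.$$

Since $\|a_t\|_1\le2$, we have $y_t^1\ge\|a_t\|_1/(2\sqrt d)$. Therefore

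$$2\varepsilon\ge\bar y\ge\frac1{8W}\cdot\frac{\beta e^\rho}{8W}\cdot\frac1{2\sqrt d}\sum_{t\text{ good}}m_t\|w_t\|_1\ge\frac{c\,e^\rho}{\sqrt d\,(M+N/d)}.$$

As $M\le e^\rho$, this forces $N\ge c\sqrt d\,e^\rho/\varepsilon$ once $\varepsilon\sqrt d$ is small enough. ■

### 3.2 Ordinary Strings

The next bound holds even if the compressor may write any string it likes.

**Proposition 9** *Let $L\ge1$ and $\varepsilon\le c/\sqrt d$.*

*(a) There is a transformer that outputs 0 on all ordinary strings of length at most $c\sqrt d\,\kappa^L/\varepsilon$, and outputs at least $2\varepsilon$ on some string of length at most $C\sqrt d\,\kappa^L/\varepsilon$.*

*(b) For every $T$ there are a transformer, a prompt and a continuation of length $T$ for which every $\varepsilon$-faithful ordinary string has length at least $T\kappa/(4\varepsilon)$.*

In (a), we take the last token of the long string as the continuation. Parts (a) and (b) then match the two terms of Proposition 6.

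**Proof** (a) Let $\alpha=8^L\varepsilon/\sqrt d$. We choose $c$ so that $\alpha\le1/(8d)$. Note that $\kappa>7$. The tokens are $d$ letters, all of type 0, and one filler of each type $1,\dots,L$. Write $\#_\ell(t)$ for the number of tokens of type at most $\ell$ among the first $t$.

In layer $\ell$, call a token *marked* if its type is less than $\ell$. Two heads use query $e_1$, with key $e_1$ for marked tokens and $-e_1$ for the others. Marked tokens thus count $\kappa$ times as much. One of these heads returns the attention mass on marked tokens,

$$\mu_t=\frac{\kappa\,\#_{\ell-1}(t)}{\kappa\,\#_{\ell-1}(t)+t-\#_{\ell-1}(t)}.$$

For $\ell\ge2$, the other returns the attention average $A_t$ of the scalar states $y_j^{\ell-1}\in[0,1]$. For $\ell=1$, it returns the attention masses $a_t(i)$ on the letters, and we set

$$A_t=d^{-1/2}\sum_{i=1}^d\big(\min\{a_t(i),\,4\alpha-a_t(i)\}\big)_+.$$

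A third head, with zero query, returns $\#_\ell(t)/t$. The new state is

$$y_t^\ell=\min\Big\{A_t,\ \big(\tfrac34-\mu_t\big)_+,\ \big(\#_\ell(t)/t-\tfrac12\big)_+\Big\},$$

which is a 1-Lipschitz function of the outputs of the heads.

*Short strings.* We show that on any string

$$y_t^\ell>0\quad\text{implies}\quad t>\tau_\ell:=\frac{\kappa}{16\alpha}\Big(\frac\kappa6\Big)^{\ell-1}.$$

Suppose $y_t^\ell>0$. Then $\mu_t<3/4$, and so $\kappa\,\#_{\ell-1}(t)<3t$. If $\ell=1$, some letter has $0<a_t(i)<4\alpha$. Any letter that occurs has $a_t(i)\ge\kappa/(4t)$, so $t>\tau_1$. If $\ell\ge2$, some $j\le t$ has $y_j^{\ell-1}>0$. Then $\#_{\ell-1}(t)>j/2>\tau_{\ell-1}/2$, and so $t>\tau_\ell$. It remains to note that $\tau_L=c\sqrt d\,\kappa^L/\varepsilon$.

*A long string.* Let $n_1=\lceil\kappa/\alpha\rceil$ and $n_\ell=\lceil2\kappa n_{\ell-1}\rceil$. Write each letter once, then fillers of type 1 up to position $n_1$, then fillers of type 2 up to position $n_2$, and so on. We show that

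$$y_t^\ell\ge8^{1-\ell}\sqrt d\,\alpha/4\qquad\text{for }n_\ell/2\le t\le n_\ell. \tag{12}$$

For such $t$ we have $\#_\ell(t)=t$ and $\kappa\,\#_{\ell-1}(t)\le t$. Hence $\mu_t\le7/13$. The last two terms in the minimum then exceed $1/5$, which is larger than the right side of (12). So only $A_t$ needs to be bounded.

If $\ell=1$, each $a_t(i)$ lies in $[\kappa/(2t),\kappa/t]\subset[\alpha/4,2\alpha]$, and therefore $A_t\ge\sqrt d\,\alpha/4$.

If $\ell\ge2$, at least $n_{\ell-1}/2$ marked positions satisfy (12) at layer $\ell-1$. Since $t\le3\kappa n_{\ell-1}$, they receive attention mass at least $(\kappa n_{\ell-1}/2)/(4\kappa n_{\ell-1})=1/8$.

This proves (12). At $t=n_L\le C\sqrt d\,\kappa^L/\varepsilon$ the output is at least $2\varepsilon$.

(b) Use one head with query $e_1$ and two tokens. The first has key $-e_1$ and value 0, and the second has key $e_1$ and value 1. Let the prompt be $\lceil T\kappa/\varepsilon\rceil$ copies of the first, and let the continuation be $T$ copies of the second. Then $f(xu)\le\varepsilon$, whereas $f(zu)\ge T\kappa/(T\kappa+|z|)$ for every string $z$. For $\varepsilon\le1/4$ the claim follows. ■

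### 3.3 Two Consequences

Attention logits are sometimes scaled with the logarithm of the context length [Chiang and Cholak, 2022]. In that regime the two kinds of compression break down at different points.

**Corollary 10** *Fix $L\ge2$, $H\ge3$, $R\ge2$ and $s>0$. Let $\rho=s\log n$, $d=\lceil2\rho^2\rceil$ and $\varepsilon=1/d$. Over prompts of length at most $n$ and one-token continuations, the worst-case size of the smallest $\varepsilon$-faithful subsequence is $n^{\min(1,s)+o(1)}$ with weights and $n^{\min(1,2Ls)+o(1)}$ without.*

**Proof** The upper bounds follow from Propositions 4 and 6, or from keeping the whole prompt. When the exponent is below 1, the prompts of Propositions 7 and 9(a) have length at most $n$ for large $n$, and they give the lower bounds. Otherwise, shrink the queries to reduce $s$ until the exponent is just below 1. ■

The plain bound also determines the training length needed for length generalization when there is no position encoding.

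**Corollary 11** *If two transformers agree to within $\varepsilon$ on all strings of length at most $C\rho^{L-1}\Lambda^{L-1/2}\sqrt d\,e^{2L\rho}/\varepsilon$, then they agree to within $2\varepsilon$ on all strings. For $H\ge3$, $R\ge2$ and $\varepsilon\le c/\sqrt d$, length $c\sqrt d\,e^{2L\rho}/\varepsilon$ does not suffice.*

**Proof** Running the two models side by side and subtracting their outputs gives a transformer with $2H$ heads and Lipschitz constant $2R$. Apply Proposition 6 to it with $T=1$, taking the last token of the input as the continuation. For the converse, compare the transformer of Proposition 9(a), built for $2\varepsilon$, with the zero function. ■

For these models this improves the cubic dependence on $1/\varepsilon$ of Izzo et al. [2025] and extends it from two layers to any depth. Their result also allows local position biases, which ours does not. For exact identification of finite-precision transformers, Yang et al. [2026] show that no computable training length exists at depth two.

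## 4 DISCUSSION

Herding keeps every prefix of a sample accurate, and this is what a causal transformer needs in order to recompute its states from a shortened prompt. With one weight per token, $\tilde{\mathcal O}(\sqrt d\,e^\rho/\varepsilon)$ tokens serve for all continuations. Without weights, an error near the start of the prompt can be magnified by $e^{2\rho}$ in each layer, and the optimal size reflects this.

Our bounds are worst-case statements. They are informative when the logits are moderate compared with the logarithm of the prompt length, and the lower bounds show that this restriction cannot be removed. We have not optimized the powers of $\rho$ and $\Lambda$, and the constants grow exponentially with the depth. The range $\varepsilon\gg1/\sqrt d$, and the weighted problem for $d\ll\rho^2$, are not settled by our lower bounds.

Two extensions seem natural. Sliding windows and other unbounded relative position biases fall outside (1), and would require keeping blocks of neighboring tokens. Also, our selection uses one forward pass on the full prompt. It would be useful to herd the tokens as they arrive, using only the states computed on the super-prompt built so far.
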